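\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\sdim}{sdim}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\s}{s}

\title{Algebraic structure and optimal constant of the closed sets that admit retraction-free descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks on which closed subsets of a Euclidean space a smooth function can be decreased by moving along straight lines contained in the set, as retraction-free descent does on matrices of bounded rank. No regularity of the set is assumed. If, for every cost function, every point that is not Bouligand stationary admits a feasible descent direction, then the set is covered by countably many real algebraic varieties, each of which it meets in a set of full dimension. If feasible directions moreover achieve a fraction $\mu$ of the steepest slope along the tangent cone, as they do when a restricted tangent cone exists, then the set is covered by countably many affine subspaces of dimension at most $\sum_{1 \le j \le 1/\mu^2} \binom{k}{j}$, where $k$ is its Hausdorff dimension. Consequently, for every noninteger $\gamma > 1$ and all large $k$, the best $\mu$ among the closed sets of dimension at most $k$ that cannot be covered by countably many affine subspaces of dimension less than $k^\gamma$ is exactly $1/\sqrt{\lceil \gamma \rceil}$. It is attained by rank-one tensors. On smooth or analytic manifolds, related obstructions hold for nonmonotone methods that keep the cost below a fixed multiple of its initial value.
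\end{abstract}

\section{Introduction}
\label{sec:Introduction}
Let $S$ be a nonempty closed subset of a Euclidean space $\E$, and consider the problem
\begin{equation}
\label{eq:Problem}
\min_{X \in S} f(X),
\end{equation}
where $f : \E \to \R$ is differentiable. A method for~\eqref{eq:Problem} is \emph{retraction-free} if it moves along segments contained in $S$. The following is known when $S$ is the variety $\R_{\le r}^{m \times n}$ of matrices of rank at most $r$, with $0 < r < \min\{m,n\}$: (i) the straight lines contained in $S$ achieve a fraction $\mu = 1/\sqrt{2}$ of the steepest slope along the tangent cone \cite[\S 3.4]{SU}; (ii) the resulting descent estimate involves no curvature, which is why a single rank reduction attempt per iteration suffices to accumulate at Bouligand stationary (B-stationary) points \cite{OA23}; (iii) Olikier and Absil \cite{OA24} obtain this guarantee without large singular value decompositions, with an iteration bound that grows like $1/\mu^2$. Related methods exist for matrices \cite{OUV} and for Tucker tensors \cite{GPY}. The structure that makes them work is formalized for an arbitrary set in \cite[Definition~2.4]{OA24} under the name of \emph{restricted tangent cone}. Which sets possess it, and with which constant $\mu$, has been left open; for instance, \cite[\S 1.3]{OGA} reports that none is known for positive-semidefinite matrices of bounded rank.

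This paper gives necessary conditions that apply to all closed sets, and determines the best constant as a function of the size of the set. There are three main results.
\begin{enumerate}
\item If $S$ offers a feasible descent direction at every point that is not B-stationary, for every $f$, then $S$ is covered by countably many irreducible real algebraic sets, each of which it meets in a set of full dimension. Those of dimension $k$ have degree at most $k!$, which is sharp (Theorem~\ref{thm:Algebraic}). In particular, the Hausdorff dimension of $S$ is an integer.
\item If feasible directions achieve the fraction $\mu$ at every point, and $S$ has Hausdorff dimension $k$, then each of these algebraic sets spans at most $\sum_{1 \le j \le 1/\mu^2} \binom{k}{j}$ dimensions (Theorem~\ref{thm:Tradeoff}). Thus, spanning $n$ dimensions with $k \ge 1$ parameters forces $1/\mu^2 \ge \ln(n+1)/\ln(k+1)$. In an explicit range of $(k,n)$, the best constant is exactly $1/\sqrt{h}$, attained by the rank-one tensors of order $h$ (Corollary~\ref{coro:Optimal}).
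\item Consider the retraction-free methods, monotone or not, that keep a squared distance cost below a fixed multiple of its initial value. On a smooth manifold that is nowhere algebraic, there are instances on which none of them accumulates at a stationary point (Theorem~\ref{thm:Trap}). On a connected analytic manifold of dimension $k \ge 1$ that spans $n$ dimensions, there are instances on which all of them need at least $\frac{1}{8}\ln(n+1)/\ln(k+1)$ iterations to halve the cost (Theorem~\ref{thm:LowerBound}).
\end{enumerate}
These conditions are not claimed to be sufficient. Two standard semialgebraic low-rank sets are shown to have no restricted tangent cone in Section~\ref{sec:Examples}.

The idea behind the first two results is that a polynomial of degree $d$ is still a polynomial of degree at most $d$ along each segment of $S$. By Baire's theorem, the directions of these segments are nearly constant around a typical point. Near that point, the polynomial is therefore determined on $S$ by its values at only $(d+1)^k$ points, which is too few unless $S$ satisfies polynomial equations. Once $S$ is known to be analytic there, the lowest-order terms of the affine functions on $S$ are affine along every feasible direction, and a reflection bounds their degree by $1/\mu^2$.

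The ancestor of the first result is the classical fact that a doubly ruled surface is a plane or a quadric \cite[\S 3]{HC}. In higher dimension, the closest works start from a smooth or analytic object: Landsberg \cite{L99,L03} studies the lines through a general point of a submanifold, Jennings \cite{J} obtains algebraicity of analytic hypersurfaces from their contact cones, Sharipov and Sukhov \cite{SS} treat functions that are algebraic along algebraic families of curves, and Bos, Levenberg, Milman, and Taylor \cite{BLMT} characterize compact algebraic submanifolds by Markov inequalities. Several tools are borrowed. Deducing algebraic dependence from a dimension count goes back at least to Siegel \cite{Si} and is also the route taken in \cite{BLMT}. Lemma~\ref{lemma:Generic} is a version of theorems of Choquet \cite{Ch} and Fort \cite{Fo}. The initial forms of affine functions in Section~\ref{sec:Constant} are the fundamental forms of projective geometry, for which Lemma~\ref{lemma:InitialForm} is akin to Cartan's prolongation property \cite[Theorem~3.3]{FH}. The proof of Proposition~\ref{prop:FirstIntegral} adapts the differentiation argument of \cite{Na,EKL} and the accessibility argument of \cite{Kr}.

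Section~\ref{sec:Preliminaries} gathers the background. The three main results are proven in Sections~\ref{sec:Algebraic}, \ref{sec:Constant}, and~\ref{sec:Nonmonotone}. Section~\ref{sec:Examples} treats the two examples, and Section~\ref{sec:Conclusion} concludes.

\section{Preliminaries}
\label{sec:Preliminaries}
Section~\ref{subsec:Feasible} states the hypotheses on the feasible set, Section~\ref{subsec:Polynomials} recalls algebraic facts, and Section~\ref{subsec:Generic} selects the points at which the analysis is conducted.

Open and closed balls are denoted by $B(X,\rho)$ and $B[X,\rho]$. A ball is \emph{rational} if its radius and the coordinates of its center in a fixed basis are rational. Manifolds are embedded and without boundary. For a cone $C \subseteq \E$ and $Z \in \E$, let
\begin{equation*}
\s_C(Z) := \sup\{\ip{Z}{G} \mid G \in C,\ \norm{G} \le 1\}.
\end{equation*}
The zero set of $\s_C$ is the polar $C^*$. If $C$ is closed, then $\s_C(Z)$ is the norm of every projection of $Z$ onto $C$.

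\subsection{Feasible directions and the angle condition}
\label{subsec:Feasible}
The tangent cone $T_S(X)$ to $S$ at $X \in S$ is the set of all limits of $(X_i-X)/t_i$ with $X_i \to X$ in $S$ and $t_i > 0$. The point $X$ is \emph{B-stationary} for~\eqref{eq:Problem} if $-\nabla f(X) \in T_S(X)^*$. The cone of feasible directions is
\begin{equation*}
F_S(X) := \{G \in \E \mid X+[0,\alpha]G \subseteq S \text{ for some } \alpha > 0\} \subseteq T_S(X).
\end{equation*}

\begin{definition}
\label{def:EnoughLines}
The set $S$ has \emph{enough lines} at $X \in S$ if $F_S(X)^* = T_S(X)^*$. It satisfies the \emph{angle condition} with constant $\mu \in (0,1]$ at $X$ if $\s_{F_S(X)} \ge \mu \s_{T_S(X)}$. When no point is specified, the property is meant to hold at every point of $S$.
\end{definition}

Having enough lines is the least that a monotone retraction-free method needs. Indeed, if $Z \in F_S(X)^* \setminus T_S(X)^*$, then $X$ is not B-stationary for $f(Y) := \norm{Y-X}^2-\ip{Z}{Y-X}$, yet $f$ increases along every segment of $S$ issued from $X$.

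The angle condition implies that there are enough lines. A \emph{restricted tangent cone} with constant $\mu$ \cite[Definition~2.4]{OA24} assigns to every $X \in S$ a closed cone $C$ such that $X+C \subseteq S$ and $\s_C \ge \mu\s_{T_S(X)}$; its existence implies the angle condition. So does the availability of the more general search directions of \cite[(3.1)]{OA24}: if, for every $Z \in \E$, some $G \in F_S(X)$ satisfies $\ip{Z}{G} \ge \max\{\kappa_1 \s_{T_S(X)}(Z)^2, \kappa_2\norm{G}^2\}$, where $\kappa_1, \kappa_2 \in (0,1]$, then the angle condition holds at $X$ with $\mu = \sqrt{\kappa_1\kappa_2}$.

\subsection{Basic facts about polynomials and algebraic sets}
\label{subsec:Polynomials}
By equivalence of norms and scaling, for every $d \ge 1$ there is a constant $C_d$ such that, for every univariate polynomial $q$ of degree at most $d$ and every $\tau > 0$,
\begin{equation}
\label{eq:Univariate}
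|q(0)| \le C_d \max_{[\tau,2\tau]} |q|, \qquad
\tau|q'(0)| \le C_d \max_{[0,\tau]} |q|, \qquad
\max_{[0,\tau]} |q| \le C_d \max_{i \in \{0,\dots,d\}} |q(i\tau/d)|.
\end{equation}
The extremal property of Chebyshev polynomials gives
\begin{equation}
\label{eq:Chebyshev}
|q(2)| \le (2+\sqrt{3})^d \max_{[-1,1]} |q|.
\end{equation}

The following facts can be found in \cite[\S\S 2.8, 2.9, 3.3, and 8.4]{BCR} and \cite[Chapter~9]{CLO}. A \emph{Nash manifold} is an analytic submanifold that is semialgebraic. The Zariski closure of a connected Nash manifold is irreducible and has the same dimension. Let $V$ be a real algebraic set of dimension $k$. It is a finite union of Nash manifolds of dimension at most $k$, its singular locus $\Sing V$ is an algebraic set of dimension less than $k$, and $V \setminus \Sing V$ is a Nash manifold of dimension $k$. Let $H_V(d)$ be the dimension of the space of restrictions to $V$ of the polynomials of degree at most $d$. For large $d$, $H_V(d)$ is a polynomial in $d$ with leading term $(\deg V)\,d^k/k!$, which defines the degree of $V$.

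A point $X$ of a set $S$ is called a \emph{Nash point} if $S \cap B(X,\rho)$ is a Nash manifold for some $\rho > 0$. Given a subspace $L \subseteq \E$, with orthogonal projection $\pi$, a \emph{graph} over a nonempty open set $\Omega \subseteq L$ is the image of a continuous map $\varphi : \Omega \to \E$ such that $\pi \circ \varphi$ is the identity.

\begin{lemma}
\label{lemma:NashPoints}
If a graph $U$ over an open subset of $L$ is contained in an algebraic set $V$ with $\dim V \le \dim L$, then the Nash points of $U$ are dense in $U$.
\end{lemma}

\begin{proof}
Since $\pi(V)$ has nonempty interior in $L$, $\dim V = \dim L$. The semialgebraic set $\pi(\Sing V)$ has smaller dimension, hence is nowhere dense. Thus $U \setminus \Sing V$ is open and dense in $U$. By invariance of domain, it is open in the Nash manifold $V \setminus \Sing V$.
\end{proof}

\subsection{Generic points of a closed set}
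\label{subsec:Generic}
A point $X$ of a closed set $K \subseteq \E$ is said to be \emph{generic} if it has the following properties:
\begin{enumerate}
\item[(a)] if $X_i \to X$ and $Y_i \to X$ in $K$, $t_i > 0$, and $(Y_i-X_i)/t_i \to G$, then $G \in T_K(X)$;
\item[(b)] if $X+[0,1]G \subseteq K$, then there is a map $Y \mapsto G(Y)$ on $K$ such that $Y+[0,1]G(Y) \subseteq K$ and $G(Y) \to G$ as $Y \to X$, with $G(X) = G$;
\item[(c)] if $X$ is a limit of Nash points of $K$, then $X$ is a Nash point of $K$.
\end{enumerate}

\begin{lemma}
\label{lemma:Generic}
The points of a closed set $K$ that are not generic form a meager subset of $K$.
\end{lemma}

\begin{proof}
For every open rational ball $B$ and rational $\varepsilon > 0$, the set
\begin{equation*}
O_{B,\varepsilon} := \{Y \in K \mid Y+tG' \in K \text{ for some } t \in (0,\varepsilon) \text{ and } G' \in B\}
\end{equation*}
is open in $K$. For every closed rational ball $B$, the set
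\begin{equation*}
A_B := \{Y \in K \mid Y+[0,1]G' \subseteq K \text{ for some } G' \in B\}
\end{equation*}
is closed. The set of Nash points is open in $K$. The boundaries in $K$ of these countably many sets are nowhere dense. Let $X$ lie on none of them. Then (c) holds.

In (a), assume that $G \ne 0$, so that $t_i \to 0$. If $B \ni G$, then $X_i \in O_{B,\varepsilon}$ for all large $i$, hence $X \in O_{B,\varepsilon}$. As $B$ and $\varepsilon$ can be taken arbitrarily small, $G \in T_K(X)$.

In (b), let $G(Y)$ be a point nearest to $G$ in the nonempty closed set $\{G' \mid Y+[0,1]G' \subseteq K\}$. If $B \ni G$, then $X \in A_B$, hence $A_B$ is a neighborhood of $X$ in $K$. Thus $G(Y) \to G$.
\end{proof}

\section{Algebraic structure of the sets with enough lines}
\label{sec:Algebraic}
The goal of this section is Theorem~\ref{thm:Algebraic}. Section~\ref{subsec:Local} describes a closed set near a generic point where it has enough lines. Section~\ref{subsec:Global} applies this description to suitable closed subsets of $S$ in order to reach every point.

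\subsection{Local analysis}
\label{subsec:Local}

\begin{proposition}
\label{prop:Local}
If a closed set $K \subseteq \E$ has enough lines at a generic point $X$, then $X$ is a Nash point of $K$. Moreover, if $M$ is a connected Nash manifold that is a neighborhood of $X$ in $K$, then its Zariski closure $V$ satisfies $H_V(d) \le (d+1)^{\dim M}$ for all $d \ge 1$.
\end{proposition}

\begin{proof}
The proof first shows that $K$ is a Lipschitz graph near $X$. It then derives two inequalities for polynomials on that graph, and deduces from them that a grid is a set of uniqueness. Assume that $X = 0$. Let $L$ be the span of $T_K(0)$, $k := \dim L$, and $\pi$ be the orthogonal projection onto $L$. If $k = 0$, then $X$ is isolated and the result is clear. Let $k \ge 1$.

\emph{Step 1: the graph.}
By (a), $T_K(0) = -T_K(0)$. Thus $F_K(0)^* = T_K(0)^* = L^\perp$. The convex cone generated by $F_K(0)$ is therefore dense in $L$, hence equal to $L$. Choose $G_1,\dots,G_N \in F_K(0)$ that generate $L$ as a convex cone, the first $k$ of them forming a basis, and scale them so that $\norm{G_j} \le 1$ and $[0,1]G_j \subseteq K$. There is $c \in (0,\frac{1}{2}]$ such that $\max_j \ip{u}{G_j} \ge 2c\norm{u}$ for all $u \in L$. Let $G_j(\cdot)$ be given by (b). By (a) and (b), there is $\rho_0 > 0$ such that, for all $Y,Y' \in K \cap B[0,\rho_0]$ and all $j$,
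\begin{equation*}
\norm{Y-Y'} \le 2\norm{\pi(Y-Y')}, \qquad \norm{G_j(Y)-G_j} \le c.
\end{equation*}
In particular, $\norm{G_j(Y)} \le 2$ and
\begin{equation}
\label{eq:PositiveSpanning}
\max_j \ip{u}{\pi G_j(Y)} \ge c\norm{u} \quad \text{for all } u \in L.
\end{equation}
Let $\Omega := L \cap B(0,\rho_0/4)$ and $z \in \Omega$, and let $Y$ minimize $\norm{\pi Y-z}$ on $K \cap B[0,\rho_0]$. Comparison with $0$ gives $\norm{\pi Y} \le 2\norm{z}$, thus $\norm{Y} < \rho_0$. If $\pi Y \ne z$, then \eqref{eq:PositiveSpanning} with $u := z-\pi Y$ shows that a short step along some $G_j(Y)$ improves on $Y$. Hence $\pi Y = z$. Setting $\varphi(z) := Y$ defines a $2$-Lipschitz map whose image is a graph over $\Omega$ and an open neighborhood of $0$ in $K$.

Let $g_j(z) := \pi G_j(\varphi(z))$ and $\rho_1 := \min\{1,\rho_0/16\}$. Since $\pi$ is injective on $K \cap B[0,\rho_0]$,
\begin{equation}
\label{eq:AffineAlongSegments}
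\varphi(z+tg_j(z)) = \varphi(z)+tG_j(\varphi(z)) \quad \text{if } \norm{z} \le \rho_1 \text{ and } t \in [0,\rho_1].
\end{equation}

\emph{Step 2: two inequalities.}
Fix $d \ge 1$. Let $p$ be a polynomial of degree at most $d$ on $\E$, $w := p \circ \varphi$, and $\omega(\rho)$ be the maximum of $|w|$ on $L \cap B[0,\rho]$. Below, $C$ denotes various constants independent of $p$, $\rho$, and $\varepsilon$. By~\eqref{eq:AffineAlongSegments}, $t \mapsto w(z+tg_j(z))$ is a polynomial of degree at most $d$ on $[0,\rho_1]$ whenever $\norm{z} \le \rho_1$.

Let $0 < \norm{z} \le \rho \le \rho_1$. By~\eqref{eq:PositiveSpanning}, $\ip{z}{g_j(z)} \le -c\norm{z}$ for some $j$. With $\tau := c\norm{z}/8$ and $\theta := \sqrt{1-c^2/8}$, every $t \in [\tau,2\tau]$ satisfies
\begin{equation*}
\norm{z+tg_j(z)}^2 \le \norm{z}^2-2ct\norm{z}+4t^2 \le \norm{z}^2-ct\norm{z} \le \theta^2\norm{z}^2.
\end{equation*}
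The first inequality of~\eqref{eq:Univariate} gives $\omega(\rho) \le C_d\,\omega(\theta\rho)$. By iteration, for every fixed $\lambda \in (0,1)$,
\begin{equation}
\label{eq:Doubling}
\omega(\rho) \le C\,\omega(\lambda\rho) \quad \text{for all } \rho \le \rho_1.
\end{equation}
Now let $\rho \le \rho_1/3$. The Lipschitz function $w$ is differentiable at almost every $z \in L \cap B[0,\rho]$. At such a point, \eqref{eq:PositiveSpanning} with $u := \nabla w(z)$ and the second inequality of~\eqref{eq:Univariate} with $\tau := \rho$ give $c\rho\norm{\nabla w(z)} \le C_d\,\omega(3\rho)$. Thus, by~\eqref{eq:Doubling},
\begin{equation}
\label{eq:Lipschitz}
|w(z)-w(z')| \le C\,\frac{\omega(\rho)}{\rho}\norm{z-z'} \quad \text{for all } z,z' \in L \cap B[0,\rho].
\end{equation}

\emph{Step 3: a set of uniqueness.}
Let $\varepsilon > 0$ be such that $\rho := (k+4)\varepsilon \le \rho_1/3$. Define
\begin{equation*}
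Q := \Big\{\sum_{j=1}^k s_jG_j \;\Big|\; s_1,\dots,s_k \in [-\varepsilon,\varepsilon]\Big\}, \qquad
\delta(\varepsilon) := \max_j \sup_{z \in Q} \norm{g_j(z)-G_j}.
\end{equation*}
Then $\delta(\varepsilon) \to 0$ as $\varepsilon \to 0$. Call \emph{nodes} the numbers $-\varepsilon+2\varepsilon i/d$ with $i \in \{0,\dots,d\}$, and assume that $w$ vanishes at the $(d+1)^k$ points of $Q$ all of whose coordinates $s_j$ are nodes. By~\eqref{eq:Lipschitz}, for all $z \in Q$ and $t \in [0,2\varepsilon]$,
\begin{equation*}
|w(z+tG_j)-w(z+tg_j(z))| \le \eta := C\,\delta(\varepsilon)\,\omega(\rho).
\end{equation*}
Let $a_j$ be the maximum of $|w|$ over the points of $Q$ whose coordinates $s_{j+1},\dots,s_k$ are nodes; thus $a_0 = 0$. For $j \ge 1$, such a point can be written as $z+tG_j$, where $z \in Q$ has $s_j = -\varepsilon$ and $t \in [0,2\varepsilon]$. The polynomial $t \mapsto w(z+tg_j(z))$ is bounded by $a_{j-1}+\eta$ at each $t = 2\varepsilon i/d$. Hence, by the third inequality of~\eqref{eq:Univariate},
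\begin{equation*}
a_j \le C_d(a_{j-1}+\eta)+\eta.
\end{equation*}
It follows that $\max_Q |w| = a_k \le C\,\delta(\varepsilon)\,\omega(\rho)$. Since $Q$ contains $L \cap B[0,\lambda\rho]$ for some $\lambda > 0$ independent of $\varepsilon$, \eqref{eq:Doubling} yields $\omega(\rho) \le C\,\delta(\varepsilon)\,\omega(\rho)$. Choosing $\varepsilon$, independently of $p$, such that $C\,\delta(\varepsilon) < 1$ gives $\omega(\rho) = 0$.

\emph{Step 4: conclusion.}
Let $I$ be the ideal of all polynomials that vanish on some neighborhood of $0$ in $K$, and $V$ be its zero set. As $I$ is finitely generated, $V$ contains such a neighborhood. By Step~3, for every $d$ there are $(d+1)^k$ points such that every polynomial of degree at most $d$ vanishing at them belongs to $I$. Thus $H_V(d) \le (d+1)^k$, and $\dim V \le k$. By Lemma~\ref{lemma:NashPoints} and (c), $X$ is a Nash point. Finally, $\dim M = k$ by Step~1, and, by analytic continuation, $I$ is the ideal of $M$.
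\end{proof}

\subsection{Global analysis}
\label{subsec:Global}
The generic points of $S$ may form a small part of $S$, so Proposition~\ref{prop:Local} is also applied to closed subsets of $S$. A \emph{patch} of $S$ is a connected Nash manifold $M$ for which there exist a closed set $K \subseteq S$ and a generic point $X$ of $K$ such that $M$ is a neighborhood of $X$ in $K$ and $F_K(X) = F_S(X)$. In that situation,
\begin{equation}
\label{eq:Sandwich}
F_S(X) = F_K(X) \subseteq T_K(X) \subseteq T_S(X),
\end{equation}
so that each property in Definition~\ref{def:EnoughLines} passes from $S$ to $K$ at $X$.

\begin{theorem}
\label{thm:Algebraic}
Let $S \subseteq \E$ be a nonempty closed set with enough lines. Then there are countably many patches $M_i \subseteq S$ whose Zariski closures $V_i$ cover $S$. Each $V_i$ is irreducible, has the same dimension $k_i$ as $M_i$, and has degree at most $k_i!$. The Hausdorff dimension of $S$ is $\max_i k_i$, and the Nash points form a dense open subset of $S$.
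\end{theorem}

\begin{proof}
Call an open rational ball $B$ \emph{good} if $S \cap B$ is covered by the Zariski closures of countably many patches. Select such a family for each good ball, and let $(V_i)$ be the countable collection of all selected closures. Suppose that $A := S \setminus \bigcup_i V_i$ is nonempty, and let $K$ be its closure. Each $K \cap V_i$ is closed and misses $A$, hence is nowhere dense in $K$. By Lemma~\ref{lemma:Generic} and Baire's theorem, $A$ contains a generic point $X$ of $K$.

Since $X \notin V_i$, a segment of $S$ issued from $X$ meets $V_i$ in finitely many points. All but countably many of its points therefore belong to $A$, and the segment is contained in $K$. Thus \eqref{eq:Sandwich} holds, and $K$ has enough lines at $X$. By Proposition~\ref{prop:Local}, some neighborhood $M$ of $X$ in $K$ is a patch of $S$. Let $B$ be an open rational ball containing $X$ such that $K \cap B \subseteq M$. Then $S \cap B \subseteq M \cup \bigcup_i V_i$, so $B$ is good, which contradicts $X \in A$.

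Hence the $V_i$ cover $S$. By Proposition~\ref{prop:Local}, $H_{V_i}(d) \le (d+1)^{k_i}$, which gives the bound on the degree. The Hausdorff dimension follows from $\bigcup_i M_i \subseteq S \subseteq \bigcup_i V_i$. The last claim follows from Lemma~\ref{lemma:Generic} and Proposition~\ref{prop:Local} with $K := S$.
\end{proof}

The bound on the degree is attained by $V := \{(1,x_1) \otimes \dots \otimes (1,x_k) \mid x \in \R^k\}$, which has enough lines and satisfies $H_V(d) = (d+1)^k$. The conclusion cannot be strengthened to $S$ being semialgebraic, since every closed convex set has enough lines.

\section{The optimal constant in the angle condition}
\label{sec:Constant}
This section bounds $\mu$ in terms of how much $S$ compresses the space that it spans (Theorem~\ref{thm:Tradeoff}), and shows that rank-one tensors attain the bound (Corollary~\ref{coro:Optimal}).

The \emph{span dimension} $\sdim S$ is the smallest integer $n$ such that $S$ is covered by countably many affine subspaces of dimension at most $n$. For the vectors with at most $k$ nonzero entries, it is at most $k$. For the image of a polynomial map, it is the dimension of the affine hull, because the preimage of every smaller affine subspace has measure zero. In particular, $\sdim \R_{\le r}^{m \times n} = mn$. Define
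\begin{equation*}
\beta(k,h) := \sum_{j=1}^h \binom{k}{j} \le (k+1)^h-1.
\end{equation*}

\subsection{Initial forms}
\label{subsec:InitialForms}
Let $X = 0$ be a generic point of a closed set $K$ that coincides near $0$ with a connected analytic manifold $M$ of dimension $k \ge 1$. Near $0$, $M$ is the graph of an analytic map $\varphi$ over $L := T_K(0)$. If a polynomial $p$ does not vanish identically on $M$, its \emph{initial form} is the nonzero homogeneous term of lowest degree in the Taylor series of $p \circ \varphi$ at $0$. Let $\mathcal{P}_j^d$ be the vector space formed by zero and the initial forms of degree $j$ of the polynomials of degree at most $d$. Filtering by the order of vanishing at $0$ shows that the Zariski closure $V$ of $M$ satisfies
\begin{equation}
\label{eq:Count}
H_V(d) = \sum_{j \ge 0} \dim \mathcal{P}_j^d.
\end{equation}

\begin{lemma}
\label{lemma:InitialForm}
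For all $P \in \mathcal{P}_j^d$, $G \in F_K(0)$, and $z \in L$, the polynomial $t \mapsto P(z+tG)$ has degree at most $d$. If $F_K(0)$ spans $L$, then $\dim \mathcal{P}_j^1 \le \binom{k}{j}$.
\end{lemma}

\begin{proof}
Let $P$ be the initial form of $p$, with $\deg p \le d$. Scale $G$ so that (b) applies, and let $G_\varepsilon := G(\varphi(\varepsilon z))$. For small $\varepsilon > 0$ and $t \in [0,1]$,
\begin{equation*}
\varepsilon^{-j} p\big(\varphi(\varepsilon z+\varepsilon t\,\pi G_\varepsilon)\big) = \varepsilon^{-j} p\big(\varphi(\varepsilon z)+\varepsilon t\,G_\varepsilon\big).
\end{equation*}
The right-hand side is a polynomial of degree at most $d$ in $t$, and the left-hand side tends to $P(z+tG)$ as $\varepsilon \to 0$. This proves the first claim. In coordinates associated with a basis of $L$ contained in $F_K(0)$, every element of $\mathcal{P}_j^1$ is thus a combination of squarefree monomials.
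\end{proof}

Lemma~\ref{lemma:Reflection} provides a direction that is nearly orthogonal to all directions along which a form has low degree. It is used again in the proof of Theorem~\ref{thm:LowerBound}.

\begin{lemma}
\label{lemma:Reflection}
Let $P$ be a nonzero form of degree $j \ge 1$ on $L$, and let $Z$ maximize $|P|$ on the unit sphere. Let $G \in L$ be a unit vector such that $q(t) := P(Z+tG)$ has degree at most $d$. Then $j\ip{Z}{G}^2 \le 3.52\,d$. If $d = 1$, then $j\ip{Z}{G}^2 \le 1$.
\end{lemma}

\begin{proof}
Scale $P$ so that $P(Z) = 1$, and let $s := \ip{Z}{G}$, which can be assumed to be nonzero. For all $t \in \R$,
\begin{equation}
\label{eq:Majorant}
|q(t)| \le \norm{Z+tG}^j = \big(1-s^2+(t+s)^2\big)^{j/2}.
\end{equation}
Equality holds at $t = 0$, hence $q'(0) = js$. If $d = 1$, then $q(t) = 1+jst$, and \eqref{eq:Majorant} at $t = -2s$ reads $|1-2js^2| \le 1$, that is, $js^2 \le 1$.

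In general, \eqref{eq:Majorant} gives $|q(-s+us/2)| \le \exp(-3js^2/8)$ for $u \in [-1,1]$. By~\eqref{eq:Chebyshev}, $1 = q(0) \le (2+\sqrt{3})^d\exp(-3js^2/8)$, and $\frac{8}{3}\ln(2+\sqrt{3}) < 3.52$.
\end{proof}

\subsection{The bound and its sharpness}

\begin{theorem}
\label{thm:Tradeoff}
Let $S \subseteq \E$ be a nonempty closed set that satisfies the angle condition with constant $\mu$, which is the case if it has a restricted tangent cone with constant $\mu$. Let $k$ be its Hausdorff dimension. Then
\begin{equation*}
\sdim S \le \beta(k,\lfloor 1/\mu^2 \rfloor).
\end{equation*}
Moreover, the sets $V_i$ from Theorem~\ref{thm:Algebraic} satisfy $\deg V_i \le (4/\mu^2)^{k_i}$.
\end{theorem}

\begin{proof}
Consider a patch $M_i$ with $k_i \ge 1$, and the associated $K$ and $X$, translated so that $X = 0$. By~\eqref{eq:Sandwich}, $\s_{F_K(0)}(Z) \ge \mu$ for every unit vector $Z \in L$; in particular, $F_K(0)$ spans $L$. By Lemmas~\ref{lemma:InitialForm} and~\ref{lemma:Reflection}, $\mathcal{P}_j^1 = \{0\}$ if $j > 1/\mu^2$, and $\mathcal{P}_j^d = \{0\}$ if $j > 4d/\mu^2$.

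By~\eqref{eq:Count} and Lemma~\ref{lemma:InitialForm}, the affine hull of $V_i$ has dimension $H_{V_i}(1)-1 \le \beta(k_i,\lfloor 1/\mu^2 \rfloor)$. This is also true if $k_i = 0$. Since $k_i \le k$ and the $V_i$ cover $S$, the first claim follows. The second follows from $H_{V_i}(d) \le \binom{\lfloor 4d/\mu^2 \rfloor+k_i}{k_i}$.
\end{proof}

If $\mu > 1/\sqrt{2}$, then the proof shows that every $V_i$ is an affine subspace. In particular, the constant $1/\sqrt{2}$ known for $\R_{\le r}^{m \times n}$ cannot be improved by using other lines or another inner product. The next proposition records the elementary extension of that constant to
\begin{equation*}
\mathcal{R}_{m,h} := \{a_1 \otimes \dots \otimes a_h \mid a_1,\dots,a_h \in \R^m\},
\end{equation*}
the closed cone of tensors of rank at most one, with the Frobenius inner product. This set has dimension $h(m-1)+1$ and span dimension $m^h$.

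\begin{proposition}
\label{prop:RankOne}
The set $\mathcal{R}_{m,h}$ has a restricted tangent cone with constant $1/\sqrt{h}$.
\end{proposition}

\begin{proof}
At $0$, take $\mathcal{R}_{m,h}$ itself, which is the tangent cone. At $X = a_1 \otimes \dots \otimes a_h \ne 0$, take $L_1 \cup \dots \cup L_h$, where $L_j$ is the subspace obtained by letting $a_j$ range over $\R^m$. Then $X+L_j \subseteq \mathcal{R}_{m,h}$. The tangent cone $T$ is the orthogonal sum of $\R X$ and the spaces $L_j \cap X^\perp$, hence $\sum_j \s_{L_j}^2 \ge \s_T^2$.
\end{proof}

\begin{corollary}
\label{coro:Optimal}
Let $h$, $k$, and $n$ be positive integers such that
\begin{equation}
\label{eq:Range}
\beta(k,h-1) < n \le \lfloor k/h \rfloor^h.
\end{equation}
Among all closed subsets of Euclidean spaces with Hausdorff dimension at most $k$ and span dimension at least $n$, the largest constant in the angle condition, and the largest constant of a restricted tangent cone, are both equal to $1/\sqrt{h}$.
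\end{corollary}

\begin{proof}
If $\mu > 1/\sqrt{h}$, then Theorem~\ref{thm:Tradeoff} gives $\sdim S \le \beta(k,h-1) < n$. The value $1/\sqrt{h}$ is attained by $\mathcal{R}_{m,h}$ with $m := \lfloor k/h \rfloor$.
\end{proof}

If $\gamma > 1$ is not an integer, then \eqref{eq:Range} holds with $n = \lceil k^\gamma \rceil$ and $h = \lceil \gamma \rceil$ for all large $k$. Rank-one tensors are also nearly optimal in their number of parameters. Indeed, let $m \ge 2$, and let $S$ satisfy the angle condition with constant $1/\sqrt{h}$ and $\sdim S \ge m^h$. Then $\beta(k,h) \ge 2^h$ forces $k > h$, so that $m^h \le \beta(k,h) \le (\mathrm{e}k/h)^h$, that is, $k \ge hm/\mathrm{e}$.

\section{Nonmonotone methods on manifolds}
\label{sec:Nonmonotone}
A method that may increase $f$ can combine several segments to move in a direction that no single segment provides. This section shows that, on manifolds, both obstructions survive. Let $M \subseteq \E$ be a manifold, $Y \in M$, $f_Y := \norm{\cdot-Y}^2$, and $C \ge 1$. A sequence $(X_i)$ is said to be \emph{$(Y,C)$-admissible} if, for all $i$, the segment $[X_i,X_{i+1}]$ is contained in $M$ and $f_Y(X_i) \le Cf_Y(X_0)$. No assumption is made on how the sequence is computed. For example, the nonmonotone line search of \cite{GLL} enforces the inequality with $C = 1$.

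\subsection{Manifolds that are nowhere algebraic}
Proposition~\ref{prop:FirstIntegral} states that, on such a manifold, straight motion locally conserves a quantity. Here, smooth means $C^\infty$.

\begin{proposition}
\label{prop:FirstIntegral}
Let $M$ be a smooth manifold without Nash points. Every nonempty open subset of $M$ contains a nonempty open set $U$ carrying a smooth function that has no critical point and is constant on every segment contained in $U$.
\end{proposition}

\begin{proof}
Let $k := \dim M$, and write part of the given open set as the graph of a smooth map $\varphi$ over an open ball $\Omega \subseteq L$. The ball $\Omega$ is shrunk finitely many times below. As polynomial rings are Noetherian, it can be assumed that all nonempty open subsets of $\varphi(\Omega)$ have the same Zariski closure $V$.

\emph{Step 1: segments are detected by finitely many derivatives.}
Let $\varphi_i(z,v) := \mathrm{D}^i\varphi(z)[v,\dots,v]$, and let $I_j(z)$ be the ideal of polynomials in $v$ generated by the coordinates of $\varphi_2(z,\cdot),\dots,\varphi_j(z,\cdot)$. The parts of degree $j+1$ of $I_j(z)$ and $I_{j+1}(z)$ are the ranges of matrices that depend smoothly on $z$. Their dimensions are thus locally constant on a dense open set. By Baire's theorem, there is a point $z$ where this holds for every $j \ge 2$, and $I_j(z) = I_{j+1}(z)$ for some $j$. After shrinking $\Omega$ around that point, Cramer's rule gives smooth matrix functions $A_i$ such that
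\begin{equation*}
\varphi_{j+1}(z,v) = \sum_{i=2}^j A_i(z,v)\,\varphi_i(z,v) \quad \text{on } \Omega \times L.
\end{equation*}
Since $\frac{\mathrm{d}}{\mathrm{d}t}\varphi_i(z+tv,v) = \varphi_{i+1}(z+tv,v)$, the functions $t \mapsto \varphi_i(z+tv,v)$, $2 \le i \le j$, solve a homogeneous linear differential system. Hence, if $v$ belongs to
\begin{equation*}
\Lambda(z) := \{v \in L \mid \varphi_2(z,v) = \dots = \varphi_j(z,v) = 0\},
\end{equation*}
then $\varphi$ is affine on $\Omega \cap (z+\R v)$. Conversely, the direction of every segment of $M$ through $\varphi(z)$ projects into $\Lambda(z)$.

\emph{Step 2: smooth fields of segments.}
The set $\Lambda(z)$ depends semialgebraically on the jet $J(z) := (\mathrm{D}^2\varphi(z),\dots,\mathrm{D}^j\varphi(z))$. By semialgebraic choice \cite[Chapter~6]{vdD}, a semialgebraic function of the jet selects $v_1,\dots,v_k \in \Lambda(z)$ whose span contains $\Lambda(z)$. This function is smooth on each piece of a finite partition of the space of jets into Nash manifolds. The preimages of the pieces under $J$ are locally closed, so one of them has nonempty interior. After shrinking $\Omega$, the $v_i$ are thus smooth vector fields, and the Lie algebra that they generate has constant rank. If this rank is less than $k$, then the Frobenius theorem gives, locally, a function without critical points whose differential annihilates $\Lambda(z)$ at each $z$, as required. It remains to exclude that the rank is $k$.

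\emph{Step 3: propagation of zeros.}
Fix $d \ge 1$. Let $W$ be the space of all functions $p \circ \varphi$ with $\deg p \le d$, and $W_\nu(z)$ be the subspace of those whose derivatives of order less than $\nu$ vanish at $z$. Choose an open ball $\Omega_d$, with closure in $\Omega$, on which $\dim W_\nu(\cdot)$ is constant for every $\nu \le kd+1$. For small $|t|$, the map $\Phi(y) = \Phi_{i,t}(y) := y+tv_i(y)$ is a local diffeomorphism from $\Omega_d$ into $\Omega$. Let us prove that
\begin{equation}
\label{eq:Propagation}
W_\nu(z) \subseteq W_{\nu-d}(\Phi(z)) \quad \text{if } z \in \Omega_d \text{ and } d < \nu \le kd+1.
\end{equation}
Extend $w \in W_\nu(z)$ to a smooth family $y \mapsto w_y \in W_\nu(y)$ with $w_z = w$. Differentiating the equations that define $W_\nu(y)$ gives $\partial_y^\alpha w_y \in W_{\nu-|\alpha|}(y)$. If $|\alpha| < \nu-d$, then the restriction of $\partial_y^\alpha w_y$ to $\Omega \cap (y+\R v_i(y))$ is a polynomial of degree at most $d$ with a zero of order at least $d+1$, hence it vanishes at $\Phi(y)$. Taylor's formula in the finite-dimensional space $W$ reads
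\begin{equation*}
w = \sum_{|\alpha| < \nu-d} \frac{(z-y)^\alpha}{\alpha!}\,\partial_y^\alpha w_y+O(\norm{z-y}^{\nu-d}).
\end{equation*}
Therefore $w(\Phi(y)) = O(\norm{z-y}^{\nu-d})$, which is~\eqref{eq:Propagation}.

\emph{Step 4: conclusion.}
Suppose that the rank is $k$, and fix $z \in \Omega_d$. For every $l \le k$, some $l$-dimensional manifold $N_l$ consists of points $\Phi_{i_l,t_l} \circ \dots \circ \Phi_{i_1,t_1}(z)$ with small parameters and all intermediate and final points in $\Omega_d$. Indeed, let $N_0 := \{z\}$. If $l < k$, then some $v_i$ fails to be tangent to $N_l$ at some point, since otherwise all brackets would be tangent too. Near that point and $t = 0$, the map $(y,t) \mapsto \Phi_{i,t}(y)$ embeds $N_l \times \R$, which gives $N_{l+1}$.

By $k$ applications of~\eqref{eq:Propagation}, every $w \in W_{kd+1}(z)$ vanishes on the open set $N_k$, hence is zero by the choice of $V$. Thus $H_V(d) = \dim W \le \binom{kd+k}{k}$ for all $d$, and $\dim V \le k$. By Lemma~\ref{lemma:NashPoints}, $M$ has a Nash point, a contradiction.
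\end{proof}

\begin{theorem}
\label{thm:Trap}
Let $M$ be a smooth manifold without Nash points, and $C \ge 1$. For every $X$ in a dense open subset of $M$, there are points $Y \in M$ arbitrarily close to $X$ such that no $(Y,C)$-admissible sequence starting at $X$ accumulates at a B-stationary point of $f_Y$ on $M$.
\end{theorem}

\begin{proof}
Let $U$ and $\psi : U \to \R$ be given by Proposition~\ref{prop:FirstIntegral}, and $X \in U$. Choose $Y$ close to $X$ with $\psi(Y) \ne \psi(X)$, and let $B := B[Y,\sqrt{C}\norm{X-Y}]$. If $Y$ is close enough, then $M \cap B$ is a compact subset of $U$. Moreover, short secants of $M$ are nearly tangent, so $Y$ is the only B-stationary point of $f_Y$ in $M \cap B$. The segments of an admissible sequence lie in $M \cap B$. Hence $\psi$ takes the value $\psi(X)$ at all of its accumulation points, which thus differ from $Y$.
\end{proof}

\subsection{A lower bound on the number of iterations}
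One step of projected gradient descent with step size $\frac{1}{2}$ minimizes $f_Y$. Theorem~\ref{thm:LowerBound} bounds from below the number of segments needed to obtain a fraction of that decrease.

\begin{theorem}
\label{thm:LowerBound}
Let $M$ be a connected analytic manifold of dimension $k \ge 1$ whose affine hull has dimension $n$. Let $h$ be a positive integer such that $\beta(k,h-1) < n$, for instance $h = \lceil \ln(n+1)/\ln(k+1) \rceil$. For every $X$ in a dense subset of $M$, every $C \ge 1$, and every integer $\ell \ge 1$, there are points $Y \in M \setminus \{X\}$ arbitrarily close to $X$ such that every $(Y,C)$-admissible sequence starting at $X$ satisfies
\begin{equation}
\label{eq:LowerBound}
f_Y(X_\ell) \ge \Big(1-\frac{4\ell}{h}\Big) f_Y(X).
\end{equation}
\end{theorem}

\begin{proof}
Let $K$ be a compact neighborhood in $M$, and $X$ be a generic point of $K$ in its interior; such points are dense in $M$. Assume that $X = 0$, and use the notation of Section~\ref{subsec:InitialForms}. There is a unit vector $Z \in L$ such that
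\begin{equation}
\label{eq:SumsOfDirections}
\ip{Z}{G}^2 \le \frac{3.52\,\ell}{h}\norm{G}^2 \quad \text{for all } G = G_1+\dots+G_\ell \text{ with } G_i \in F_K(0).
\end{equation}
If $F_K(0)$ does not span $L$, take $Z$ orthogonal to it. Otherwise, \eqref{eq:Count} and Lemma~\ref{lemma:InitialForm} provide a nonzero $P \in \mathcal{P}_j^1$ with $j \ge h$, because $H_V(1) = n+1$. Since $\partial_{G_i}^2P = 0$ for each $i$, expanding the power gives $\partial_G^{\ell+1}P = 0$, and Lemma~\ref{lemma:Reflection} yields~\eqref{eq:SumsOfDirections}.

Let $Y := \varphi(\varepsilon Z)$, so that $Y/\varepsilon \to Z$ as $\varepsilon \to 0$. Suppose that \eqref{eq:LowerBound} fails for some admissible sequences along a sequence of values $\varepsilon \to 0$. The vectors $X_i/\varepsilon$ are bounded, so it can be assumed that $(X_i-X_{i-1})/\varepsilon \to G_i$ for every $i \in \{1,\dots,\ell\}$. The analytic map $\varphi$ is affine on $[\pi X_{i-1},\pi X_i]$, hence on the whole chord that extends this segment in a fixed ball around $0$. Passing to the limit gives $G_i \in F_K(0)$. Thus, by~\eqref{eq:SumsOfDirections},
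\begin{equation*}
\frac{f_Y(X_\ell)}{f_Y(X)} \to \norm{G_1+\dots+G_\ell-Z}^2 \ge 1-\frac{3.52\,\ell}{h} > 1-\frac{4\ell}{h},
\end{equation*}
a contradiction.
\end{proof}

Halving $f_Y$ can therefore require $h/8$ iterations. This is sharp up to the factor $8$: on the nonzero tensors of $\mathcal{R}_{m,h}$, the theorem applies with this $h$ when $m$ is large, and two nearby points are joined by $h$ short segments, one per factor.

\section{Two low-rank sets without a restricted tangent cone}
\label{sec:Examples}
Both sets in this section are semialgebraic cones. The first is the one mentioned in \cite[\S 1.3]{OGA}, and an elementary argument settles its case.

\begin{proposition}
If $1 \le r < n$, then the set $S$ of symmetric positive-semidefinite $n$-by-$n$ matrices of rank at most $r$ does not have enough lines at any point of rank $r$.
\end{proposition}

\begin{proof}
Let $X$ have rank $r$ and $X+[0,1]G \subseteq S$. The kernel of $X+G/2$ is $\ker X \cap \ker(X+G)$ and has dimension at least $n-r$, hence $\ker X \subseteq \ker G$. For nonzero $u \in \operatorname{im} X$ and $v \in \ker X$, the tangent vector $uv^\top+vu^\top$ is thus orthogonal to $F_S(X)$.
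\end{proof}

The second is the set underlying the canonical polyadic format. At a general point, its tangent space is spanned by the lines obtained by varying one factor, but no uniform constant exists.

\begin{proposition}
Let $h \ge 6$ and $2 \le r \le m$, and let $S$ be the closure of the set of sums of $r$ elements of $\mathcal{R}_{m,h}$. There is no $\mu \in (0,1]$ for which $S$ satisfies the angle condition.
\end{proposition}

\begin{proof}
Suppose that there is one. Unfold each tensor as a matrix whose rows are indexed by the first three modes, and let $D \supseteq S$ be the algebraic set of tensors whose unfolding has rank at most $r$. For a tuple $A = (A_1,\dots,A_r)$ of nonzero elements of $\mathcal{R}_{m,h}$, let $X := \sum_l A_l$, $T_l := T_{\mathcal{R}_{m,h}}(A_l)$, and $T(A) := \sum_l T_l$. By Terracini's lemma \cite[\S 5.3]{L12}, $T_S(X) = T(A)$ for a dense set of tuples. A line that contains a segment of $S$ lies in $D$, and $T(\cdot)$ is continuous at every tuple where the sum is direct. At such a tuple, a passage to the limit shows that, for every unit $Z \in T(A)$, some unit $G \in T(A)$ satisfies
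\begin{equation}
\label{eq:CPAngle}
\ip{Z}{G} \ge \mu, \qquad X+\R G \subseteq D.
\end{equation}

Identify $e_{i_1} \otimes \dots \otimes e_{i_h}$ with the monomial $\prod_s x_{s,i_s}$, where $x_{s,1} := 1$. Let $\gamma(t) := \prod_s (1+tx_{s,2}) = \sum_j t^jE_j$, and take $A_1 := \gamma(0)$, $A_2 := \gamma(\varepsilon)$, and $A_l := e_l^{\otimes h}$ for $l \ge 3$. As $\varepsilon \to 0$, the polynomials
\begin{equation*}
1, \qquad x_{s,i}, \qquad x_{s,i}\sum_{s' \ne s} x_{s',2}, \qquad
E_3 = \lim_{\varepsilon \to 0} \frac{\varepsilon(\gamma'(0)+\gamma'(\varepsilon))-2(\gamma(\varepsilon)-\gamma(0))}{\varepsilon^3},
\end{equation*}
with $1 \le s \le h$ and $2 \le i \le m$, are limits of elements of $T_1+T_2$. They are $2h(m-1)+2$ in number and linearly independent. Hence $T_1+T_2$ is direct for small $\varepsilon$ and converges to their span $T_0$.

The elements of $T_1+T_2$ are supported on multi-indices with at most one entry outside $\{1,2\}$. For $l \ge 3$, those of $T_l$ are supported on multi-indices with at most one entry other than $l$. Since rows and columns both involve at least three modes, these $r-1$ spaces occupy disjoint rows and disjoint columns of the unfolding. Thus the sum $T(A)$ is direct.

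Apply~\eqref{eq:CPAngle} to unit vectors $Z \in T_1+T_2$ that tend to $E_3/\norm{E_3}$, and let $G'$ be the component of $G$ in $T_1+T_2$. For large $t$, the last $r-2$ blocks of the unfolding of $X+tG$ are nonzero, so the first has rank at most $2$. Letting $t \to \infty$, the unfolding of $G'$ has rank at most $2$. Letting $\varepsilon \to 0$ gives $G_0 \in T_0$ with the same property and $\ip{E_3}{G_0} > 0$. The cubic part of $G_0$ is a nonzero multiple of $E_3$. Multiplying all variables by $\lambda$ rescales the rows and columns of the unfolding, and letting $\lambda \to \infty$ shows that the unfolding of $E_3$ has rank at most $2$. However, splitting $E_3$ according to its degree in the first three modes shows that this rank is $4$.
\end{proof}

\section{Conclusion}
\label{sec:Conclusion}
The definition of a restricted tangent cone mentions neither polynomials nor smoothness. It nevertheless forces a closed set to be covered by countably many algebraic sets of bounded degree that it meets in full dimension, and the mere availability of feasible descent directions already does so (Theorem~\ref{thm:Algebraic}). The quantity $1/\mu^2$, which governs the iteration bounds of retraction-free descent, plays the role of a tensor order: it limits the dimension that $k$ parameters can span (Theorem~\ref{thm:Tradeoff}), and, in the range~\eqref{eq:Range}, no closed set has a better constant than rank-one tensors (Corollary~\ref{coro:Optimal}). Two questions remain open: whether Theorem~\ref{thm:Trap} holds without smoothness, and which curved sets attain the constant $1/\sqrt{2}$.

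\end{document}
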